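# First-Order Methods Need Nearly $d$ Iterations on Diagonal Two-Component Location-Scale Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Exponential Location Update (ELU) algorithm of Ren, Cui, Sanghavi and Ho reaches the statistical radius of an over-specified isotropic two-component Gaussian mixture in logarithmically many iterations. They also proposed it for diagonal covariances. We show that for diagonal covariances, no first-order method has such a guarantee uniformly near the over-specified point. With $n$ samples in dimension $d$, the best worst-case error after $T$ iterations, for $\log d\lesssim T\lesssim d$, is
$$
(d/n)^{1/4}+\min\big\{n^{-1/8}(d/T)^{3/8},\;T^{-1/8}\big\}
$$
up to logarithmic factors. In particular, for $d\le\sqrt n$, reaching the statistical radius takes $\Omega(d/\log^{1/3}d)$ iterations. The lower bound is unconditional and non-asymptotic. It holds for every adaptive randomized method that uses exact products with the data matrix and its transpose, even if the method is given the sample covariance matrix and is judged by its best iterate.

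## 1 Introduction

When the components of a Gaussian mixture are well separated, the Expectation-Maximization (EM) algorithm converges geometrically from a suitable initialization [1]. It is much slower when the components coincide, that is, when the model is over-specified. Dwivedi et al. [8] studied this case for the model $\frac12\mathcal N(-\theta,\sigma^2I_d)+\frac12\mathcal N(\theta,\sigma^2I_d)$ with unknown $\sigma$. There EM takes about $n^{3/4}$ iterations to reach the radius $n^{-1/8}$ if $d=1$, and about $(n/d)^{1/2}$ iterations to reach the radius $(d/n)^{1/4}$ if $d\ge2$. For known $\sigma$, Wu and Zhou [22] proved a near-optimal guarantee that is uniform in the true location.

Ren et al. [16] asked whether some optimization algorithm needs only a number of iterations logarithmic in the sample size and the dimension. Their ELU algorithm eliminates the scale parameter and runs gradient descent with exponentially growing steps on the location. It reaches the radii above in $\mathcal O(\log(n/d))$ iterations. They also defined ELU for diagonal covariance matrices and conjectured the same iteration count there [16, Appendix B.1]. Related speed-ups come from exponential and Polyak step sizes [12, 15], and from alternating short and long steps [5, 21].

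Less is known about the limits of such methods. Lower bounds for mixtures often concern one algorithm, such as gradient EM [24]. For all adaptive matrix-vector methods, Simchowitz et al. [18] proved a bound of order $\log d$ for finding an eigenvector with constant gap. Celentano et al. [4] treated general first-order methods for a fixed number of iterations with $n\asymp d$. Lower bounds for statistical queries [6] and bounded memory [7] hide a non-Gaussian direction among exponentially many candidates. A diagonal covariance can hide the mixture only along the $d$ coordinate axes, and searching these is easy in both of those models. This leaves the following question:

*"How many iterations does the best first-order method need once every coordinate has its own unknown variance?"*

**Contribution.** We answer this question at every accuracy, up to logarithmic factors. Theorem 1 shows that after $T\le cd$ iterations of any first-order method, on some instance all iterates are at distance at least
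$$
c\min\big\{n^{-1/8}(d/T)^{3/8},\;(T\log^4n)^{-1/8}\big\}
$$
from the true location. Theorem 2 gives matching algorithms on the whole parameter space. For example, when $d=\sqrt n$ the statistical radius is about $n^{-1/8}$. Reaching it takes about $\sqrt n$ iterations, and polylogarithmically many iterations leave an error of at least $1/\mathrm{polylog}(n)$. To our knowledge, this is the first polynomial iteration lower bound for this model that covers all first-order methods with exact evaluations.

**Beyond two components:** The proof applies to any bounded mixing law that matches some Gaussian moments. Appendix C gives the resulting bound for $K$ components.

**Earlier ideas that we use:** Moment-matching instances are standard [3, 6, 8], and coordinatewise moment estimation appears in [11]. Rotational invariance is a common tool in matrix-vector lower bounds [2, 19]. We condition a Haar matrix on past queries as in [14], and index Gaussian observations by a Brownian time as in stochastic localization [9]. Proposition 2 may be seen as an adaptive counterpart of the Zamir–Feder inequality [23]. Its proof uses Stein's method, the Gaussian log-Sobolev inequality [10], and a density estimate in the spirit of [17].

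**Organization.** Section 2.1 defines the model and the algorithms. Section 2.2 states the results, and Section 2.3 derives the lower bound from two propositions. Section 3 concludes. The remaining proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for the standard basis vectors, and $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. Scalar functions act on vectors entrywise. We put $\mathrm{dist}(\theta,\theta')=\min\{\|\theta-\theta'\|,\|\theta+\theta'\|\}$ and assume $n\ge d\ge2$. The positive constants $c,C$ may change from line to line. They depend only on the failure probability $\delta$ and, where these appear, on the mixing variable $\zeta$ and the order $q$.

## 2 Diagonal Two-Component Location-Scale Gaussian Mixtures

### 2.1 Problem Settings

The rows $X_1,\dots,X_n$ of $X\in\mathbb R^{n\times d}$ are i.i.d. from
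$$
\tfrac12\mathcal N(-\theta^*,D^*)+\tfrac12\mathcal N(\theta^*,D^*),\qquad D^*=\mathrm{diag}\big((\sigma_1^*)^2,\dots,(\sigma_d^*)^2\big). \tag{1}
$$
The parameter space $\Theta$ is given by $\|\theta^*\|\le1$ and $\frac12\le(\sigma_j^*)^2\le2$. Let $\widehat\Sigma=X^\top X/n$ and $\Sigma=\mathbb E\widehat\Sigma=\theta^*\theta^{*\top}+D^*$. With $v_j=\theta_j/\sigma_j^2$, the negative log-likelihood is
$$
\mathcal L_n(\theta,\sigma)=\frac12\sum_{j=1}^d\Big(\log(2\pi\sigma_j^2)+\frac{\widehat\Sigma_{jj}+\theta_j^2}{\sigma_j^2}\Big)-\frac1n\sum_{i=1}^n\log\cosh(X_i^\top v).
$$

**What first-order methods see:** The gradient of $\mathcal L_n$ depends on the data only through the diagonal of $\widehat\Sigma$ and the vector
$$
G_n(v)=\tfrac1nX^\top\tanh(Xv).
$$
The EM update of the location is $G_n(v)$. ELU substitutes $\sigma_j^2=\widehat\Sigma_{jj}-\theta_j^2$ into $\mathcal L_n$, and the resulting function has partial derivatives
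$$
\frac{\widehat\Sigma_{jj}+\theta_j^2}{(\widehat\Sigma_{jj}-\theta_j^2)^2}\big(\theta_j-G_n(v)_j\big).
$$
This motivates two classes of algorithms.

**Definition 1.** A *gradient method with $T$ iterations* is given the diagonal of $\widehat\Sigma$ and evaluates $G_n$ at $T$ points.

A *matrix-vector method with $T$ iterations* is given all of $\widehat\Sigma$. In each iteration it chooses $v\in\mathbb R^d$ and observes $Xv$, then chooses $u\in\mathbb R^n$ and observes $X^\top u$.

Both kinds of method finally report iterates $\theta^1,\dots,\theta^T$. Every choice, including the iterates, is an arbitrary Borel function of the observations so far and an independent random seed.

Every gradient method is a matrix-vector method. The larger class contains EM, ELU, gradient descent with any step-size rule, momentum and quasi-Newton methods, spectral initialization, and whitening. A function value or a Hessian-vector product costs $\mathcal O(1)$ iterations.

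### 2.2 The Trade-off between Iterations and Accuracy

**Theorem 1.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Assume that $d\log n\le cn$, that $T\le cd$, and that*
$$
0<a\le c\min\Big\{\Big(\frac{d^3}{nT^3}\Big)^{1/8},\Big(\frac1{T\log^4n}\Big)^{1/8}\Big\}.
$$
*Then for every matrix-vector method with $T$ iterations there is $J\in[d]$ such that, in model (1) with $\theta^*=ae_J$ and $(\sigma_j^*)^2=1-(\theta_j^*)^2$, with probability at least $1-\delta$,*
$$
\min_{1\le t\le T}\mathrm{dist}(\theta^t,\theta^*)\ge a/2 .
$$

For the upper bounds, define the statistical radius
$$
r_n=(d/n)^{1/4}+(\log d/n)^{1/8}.
$$
Up to the logarithm, both terms are known minimax lower bounds [8, 22]. The first applies even when the covariance is known.

**Theorem 2.** *For every $\delta\in(0,1)$ there is $C$ with the following property. Assume that $n\ge Cd$ and $T\ge C\log d$, and let $k=\lceil d/T\rceil$. There are methods with $T$ iterations that satisfy the following bounds with probability at least $1-\delta$, for every parameter in $\Theta$.*

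*(a) (Gradient method)*
$$\mathrm{dist}(\theta^T,\theta^*)\le C\big(r_n+(k^3\log(2k)/n)^{1/8}\big).$$

*(b) (Matrix-vector method)*
$$\mathrm{dist}(\theta^T,\theta^*)\le C\big(r_n+(\log d/T)^{1/8}\big).$$

Theorem 1 is proved in Section 2.3 and Appendix A, and Theorem 2 in Appendix B. We first discuss their consequences.

**Tightness:** Together with the minimax bound $(d/n)^{1/4}$, the theorems give the formula in the abstract for matrix-vector methods whenever $d\log n\le cn$. Suppose also that $d^3\log^4n\le nT^2$ and $n^{-1/8}(d/T)^{3/8}\ge r_n$. Then the gradient method of Theorem 2(a) is optimal among all matrix-vector methods up to a factor $\mathcal O(\log^{1/8}(d/T))$.

**Reaching the statistical radius:** Let $d\le\sqrt n$ be large. The number of iterations needed for error $\mathcal O(r_n)$ lies between
$$
c\,\frac{d}{(\log d)^{1/3}}\qquad\text{and}\qquad C\,d\Big(\frac{\log\log d}{\log d}\Big)^{1/3}.
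$$

**Comparing to the isotropic model:** If $D^*$ is known to be a multiple of the identity, power iteration reaches the radius $(d/n)^{1/4}$ with $\mathcal O(\log d)$ gradients (Appendix B.3). Passing from isotropic to diagonal covariances therefore increases the iteration complexity exponentially. The obstacle is specific to first-order access. One pass over the data gives all coordinatewise fourth moments, and with them the radius $r_n$ is reached in time $\mathcal O(nd\log d)$.

**On the minimum over the iterations:** The guarantee of [16] concerns the best iterate, which is selected in practice by validation. Theorem 1 bounds the best iterate, so no stopping rule avoids it.

**On the conjecture of [16]:** That conjecture concerns the single parameter $\theta^*=0$, and we do not decide it. No lower bound for all methods can hold at one parameter, since a constant estimator is exact there. Theorem 1 shows that a logarithmic guarantee cannot extend even to the neighborhood $\|\theta^*\|\le Cr_n$ when $d\le\sqrt n$ grows faster than every power of $\log n$. This holds for ELU and for every replacement of it in the class of Definition 1.

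### 2.3 Proof Sketch of Theorem 1

A $T$-dimensional space of queries has squared overlap $\rho^2\approx T/d$ with a typical coordinate axis. Products with $X$ therefore show column $J$ through a Gaussian channel with correlation $\rho$. The non-Gaussian part of that column's score is approximately $a^4$ times a cubic Hermite polynomial, which the channel damps by $\rho^3$. This gives information $na^8\rho^6$. Products with $X^\top$ are exact linear measurements of the column, and each adds about $a^8$ more. The two terms in Theorem 1 come from these two contributions.

We prove a more general statement. Let $q\ge3$, and let $\zeta$ be a bounded random variable whose first $q-1$ moments are those of $\mathcal N(0,1)$. Let $\nu_a$ be the law of $a\zeta+\sqrt{1-a^2}\,g$, where $g\sim\mathcal N(0,1)$ is independent of $\zeta$. Under $\mathbb P_0$ the entries of $X$ are i.i.d. $\mathcal N(0,1)$. Under $\mathbb P_J$ the entries of column $J$ have law $\nu_a$ instead.

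**Theorem 3.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. Assume that $d\log n\le cn$, that $T\le cd$, and that*
$$
0<a\le c\min\big\{\big((d/T)^{q-1}/n\big)^{1/(2q)},\,(T\log^qn)^{-1/(2q)}\big\}.
$$
*If a matrix-vector method with $T$ iterations reports a set $\widehat J\subset[d]$ of size at most $cd$, then $\frac1d\sum_J\mathbb P_J(J\in\widehat J)\le\delta$.*

To deduce Theorem 1, take $\zeta$ uniform on $\{\pm1\}$ and $q=4$. Let $\widehat J$ consist of those $j$ with $\mathrm{dist}(\theta^t,ae_j)<a/2$ for some $t$. Each iterate contributes at most one index, so $|\widehat J|\le T$.

The proof of Theorem 3 passes through a problem about a single column.

**Definition 2.** (One-column test) Let $y\sim\nu_a^{\otimes n}$ under $\mathsf P$ and $y\sim\mathcal N(0,I_n)$ under $\mathsf Q$. A *$(\rho,m)$-test* observes $\|y\|^2$ and $Y=\rho y+\sqrt{1-\rho^2}\,g$, where $g\sim\mathcal N(0,I_n)$ is independent of $y$. It then observes $\langle u_t,y\rangle$ for $m$ adaptively chosen vectors $u_t$, and accepts or rejects. It may be randomized.

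**Reduction to one column:** The first proposition removes the other columns and the sample covariance.

**Proposition 1.** *Assume that $T\le d\le n/100$ and $T\log n/n\le\kappa\le2^{-10}$. For every matrix-vector method with $T$ iterations and output $\widehat J$, there is a set $H\subset[d]$, depending on $X$ and auxiliary randomness, with two properties.*

*(a) $\mathbb E_0|H|\ge d(1-2e^{-n/100})-4T/\kappa$.*

*(b) For every $J$ there is a $(\rho,3T)$-test with $0<\rho^2\le\min\{2^{10}\kappa,1/2\}$ such that*
$$
|\mathsf P(\mathrm{accept})-\mathbb P_J(J\in H\setminus\widehat J)|\le\tfrac1n,\qquad|\mathsf Q(\mathrm{accept})-\mathbb P_0(J\in H\setminus\widehat J)|\le\tfrac1n .
$$

**Limits of one-column tests:** Exact real answers carry infinitely many bits, so the next bound cannot come from counting bits.

**Proposition 2.** *Assume that $n\ge100$, $1\le m\le n/4$, $0<\rho^2\le1/2$ and $0<a\le c$. Then every $(\rho,m)$-test satisfies*
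$$
|\mathsf P(\mathrm{accept})-\mathsf Q(\mathrm{accept})|\le C\Delta^{1/3},\qquad\Delta=a^{2q}\big(n\rho^{2q-2}+m\log^qn\big).
$$

*Proof of Theorem 3.* Take $\kappa=16T/(\delta d)$. If the constant $c$ of the theorem is small, then $n$ is large, both propositions apply, and $\Delta\le Cc^{2q}$. Hence
$$
\begin{aligned}
\frac1d\sum_J\mathbb P_J(J\notin\widehat J)&\ge\frac{\mathbb E_0|H\setminus\widehat J|}{d}-\frac2n-C\Delta^{1/3}\\
&\ge1-2e^{-n/100}-\frac\delta4-c-\frac2n-C\Delta^{1/3}\ \ge\ 1-\delta.\qquad\square
\end{aligned}
$$

## 3 Conclusion

We determined, up to logarithmic factors, how the error of the best first-order method on the diagonal two-component mixture depends on the number of iterations. The logarithmic iteration count of the isotropic model does not carry over: for $d\le\sqrt n$, nearly $d$ iterations are necessary. The exact logarithmic factors remain open. So does the complexity of methods that form the full Hessian, which Definition 1 charges $d$ iterations.

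---

# Supplement

Appendix A proves Propositions 1 and 2, Appendix B proves Theorem 2, and Appendix C treats more components.

## A Proof of Theorem 1

### A.1 Proof of Proposition 1

**A stronger oracle:** Let $S=X^\top X$. Let $A\in\mathbb R^{n\times d}$ be $S^{1/2}$ with zero rows appended, and put $b_j=Ae_j$. Given $X$, draw $O$ uniformly among the orthogonal $n\times n$ matrices with $OA=X$.

The method knows $A$, and $Xv=O(Av)$ and $X^\top u=A^\top O^\top u$. It can therefore be run with $T$ *forward* queries $p\mapsto Op$ and $T$ *backward* queries $u\mapsto O^\top u$. After $t$ queries, $O$ is known on a subspace $\mathcal U_t$, and we put $\mathcal W_t=O\mathcal U_t$. By orthogonalizing, we may assume that forward queries are unit vectors orthogonal to $\mathcal U_t$ and that backward queries are unit vectors orthogonal to $\mathcal W_t$. Define
$$
H=\{j:\ n/2\le\|b_j\|^2\le2n,\ \ \|\Pi_{\mathcal U_{2T}}b_j\|^2\le\kappa n\}.
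$$

**Proof of part (a):** Under $\mathbb P_0$, the singular values of $X$ are within $\sqrt d+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ [20, Corollary 5.35]. So the spectrum of $S$ lies in $[n/2,2n]$ with probability at least $1-2e^{-n/100}$. On this event every $j$ satisfies the first condition in $H$, and
$$
\sum_j\|\Pi_{\mathcal U_{2T}}b_j\|^2=\mathrm{tr}(\Pi_{\mathcal U_{2T}}AA^\top)\le4Tn.
$$
Thus at most $4T/\kappa$ indices violate the second condition.

**The law of the answers:** Fix $J$, and write $y=Xe_J$ and $b=b_J$. Under both $\mathbb P_0$ and $\mathbb P_J$, the other columns are standard Gaussian and independent of $y$. By their rotational invariance, the law of $S$ given $y$ depends only on $\|y\|^2$. For the same reason, given $(y,S)$, the matrix $O$ is uniform subject to $Ob=y$.

Multiplying $O$ on the left by an orthogonal map that fixes $y$ and $\mathcal W_t$ pointwise does not change the first $t$ answers. Hence $O$ remains uniform among the matrices consistent with these answers. Given $y$, $S$ and the past, it follows that:

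- the answer to a forward query $p$ is uniform on $\{w\perp\mathcal W_t:\|w\|=1,\ \langle w,y\rangle=\langle p,b\rangle\}$;
- the answer to a backward query $u$ is uniform on $\{p\perp\mathcal U_t:\|p\|=1,\ \langle p,b\rangle=\langle u,y\rangle\}$.

We now build a test that generates answers with these laws.

**Noisy copies of $y$:** Put $\gamma=2^{10}\kappa\le1$ and $\rho^2=\gamma/(1+\gamma)$. Then $Z=\sqrt{\gamma(1+\gamma)}\,Y$ equals $\gamma y+\sqrt\gamma\,g$. The test adds an independent Brownian bridge to the path $s\mapsto sZ/\gamma$ on $[0,\gamma]$. The result is $sy+B(s)$, where $B$ is a Brownian motion in $\mathbb R^n$ independent of $y$.

The test reads this path from left to right. Dividing the increment over the next $\lambda^2$ units of time by $\lambda$ gives $\lambda y+g'$. By the strong Markov property, $g'$ is standard Gaussian and independent of $y$ and of everything used so far. Such copies are available for adaptively chosen $\lambda$ as long as $\sum\lambda^2\le\gamma$.

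**The simulation:** The test draws $S$ from its law given $\|y\|^2$ and runs the method. It rejects if $\|y\|^2\notin[n/2,2n]$. It also rejects as soon as $\|\Pi_{\mathcal U_t}b\|^2$ would exceed $\kappa n$; for a forward query this is known before answering. While the simulation runs, $y_t=y-\Pi_{\mathcal W_t}y$ therefore satisfies
$$
\|y_t\|^2=\|b\|^2-\|\Pi_{\mathcal U_t}b\|^2\in[n/4,2n].
$$

For a backward query $u$, the test measures $\langle u,y\rangle$ and samples the answer from the law above.

For a forward query $p$, let $\alpha=\langle p,b\rangle$ and $\lambda=16(|\alpha|+\sqrt{\log n})/\sqrt n$. The forward queries are orthonormal, so $\sum\alpha^2\le\kappa n$ and
$$
\sum\lambda^2\le512(\kappa+T\log n/n)\le\gamma.
$$
Let $z$ and $z'$ be the projections onto $\mathcal W_t^\perp$ of a copy $\lambda y+g'$ and of a fresh standard Gaussian vector. The test measures $\langle z,y\rangle$ and $\langle z',y\rangle$. If $\langle z,y\rangle\le|\alpha|\,\|z\|$, it declares failure and rejects. Otherwise the plane spanned by $z$ and $z'$ contains exactly two unit vectors $w$ with $\langle w,y\rangle=\alpha$. The test can compute both, and answers with one of them at random.

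Condition on $y$ and the past, and consider the orthogonal maps that fix $y$ and $\mathcal W_t$ pointwise. They preserve the law of $(z,z')$ and the failure event, and they act transitively on the set of admissible answers. So, given no failure, $w$ has exactly the required uniform law.

It remains to bound the chance of failure. With probability at least $1-n^{-2}$ we have $\|g'\|\le2\sqrt n$ and $\langle g',y_t\rangle\ge-2\|y_t\|\sqrt{\log n}$. Since $\lambda\le1$, this gives $\|z\|\le4\sqrt n$ and
$$
\langle z,y\rangle=\lambda\|y_t\|^2+\langle g',y_t\rangle\ge\lambda n/4-3\sqrt{n\log n}>4\sqrt n\,|\alpha|.
$$
Hence a failure ever occurs with probability at most $T/n^2\le1/n$.

The test accepts if the simulation finishes and $J\notin\widehat J$. It uses at most $3T$ measurements. It can be coupled with the true experiment so that, unless it fails, it accepts exactly when $J\in H\setminus\widehat J$. This proves part (b). $\square$

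### A.2 The Score of One Entry

Let $\ell_a$ be the density of $\nu_a$ with respect to $\mathcal N(0,1)$, and let $s_a=(\log\ell_a)'$.

**Lemma 1.** *For $0<a\le c$ and all $w\in\mathbb R$,*
$$
|s_a(w)|\le Ca^q(1+|w|)^{q-1},\qquad|s_a'(w)|\le1/2.
$$
*Moreover, $s_a(w)$ and $ws_a(w)$ have mean zero under $\nu_a$.*

*Proof.* By Mehler's formula for the Hermite polynomials $\mathrm{He}_j$,
$$
\ell_a(w)=\frac{1}{\sqrt{1-a^2}}\,\mathbb E\exp\Big(\frac{2a\zeta w-a^2\zeta^2-a^2w^2}{2(1-a^2)}\Big)=1+\sum_{j\ge q}\frac{a^j}{j!}\,\mathbb E[\mathrm{He}_j(\zeta)]\,\mathrm{He}_j(w).
$$
The first expression gives
$$
s_a(w)=\frac{a\,\mathbb E[\zeta\mid w]-a^2w}{1-a^2},\qquad s_a'(w)=\frac{a^2\,\mathrm{Var}(\zeta\mid w)}{(1-a^2)^2}-\frac{a^2}{1-a^2}.
$$
Thus $|s_a'|\le Ca^2$ and $|s_a(w)|\le C(a+a^2|w|)$.

Put $a_w=c_0/(1+|w|)$ for a small constant $c_0$. The last inequality gives the claimed bound on $s_a(w)$ when $a\ge a_w$. On the complex disc $|a|\le a_w$, the first expression shows that $|\ell_a(w)-1|\le1/2$ and $|\ell_a'(w)|\le Ca_w$. So $a\mapsto s_a(w)$ is holomorphic and bounded by $Ca_w$ there. By the second expression it vanishes to order $q$ at zero. The Schwarz lemma gives $|s_a(w)|\le Ca_w(a/a_w)^q$, which covers $a\le a_w$.

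Finally, by Gaussian integration by parts, the two means equal $\int w\,d\nu_a=0$ and $\int(w^2-1)\,d\nu_a=0$. $\square$

### A.3 Proof of Proposition 2

We may assume that $\Delta\le1$ and, by fixing its seed, that the test is deterministic. For $R>0$, let $\varphi_R\in\{0,1\}$ be its decision when it is told that $\|y\|^2=R$, whether or not this is true. Steps 1–3 fix $R$ and do not condition on $\|y\|^2$. Their bounds are uniform in $R$.

At the cost of replacing $m$ by $m+1$, we may assume that $u_1,\dots,u_m$ are orthonormal and that $u_1=Y/\|Y\|$. Define
$$
\xi_t=\langle u_t,y\rangle,\qquad\mathcal F_t=\sigma(Y,\xi_1,\dots,\xi_t),\qquad\mathcal F=\mathcal F_m,\qquad\Pi=\sum_{t\le m}u_tu_t^\top .
$$
The vector $u_t$ is $\mathcal F_{t-1}$-measurable. Write $s=s_a$ and $\tau^2=1-\rho^2$. Unmarked expectations are under $\mathsf P$.

Given $Y$, the law of $y$ under $\mathsf Q$ is $\mathcal N(\rho Y,\tau^2I_n)$. Under $\mathsf P$ it has density proportional to $e^{-V}$, where
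$$
V(y)=\sum_iV_i(y_i),\qquad V_i(w)=\frac{(w-\rho Y_i)^2}{2\tau^2}-\log\ell_a(w),\qquad\tfrac12\le V_i''\le3 .
$$
By induction and Fubini's theorem, conditioning on $\mathcal F_t$ restricts these densities to the affine subspace determined by $\xi_1,\dots,\xi_t$. We may therefore integrate by parts along that subspace. If $e$ is $\mathcal F_t$-measurable and orthogonal to $u_1,\dots,u_t$, and $f$ and $\nabla f$ grow polynomially, then
$$
\mathbb E[f(y)\langle e,\nabla V(y)\rangle\mid\mathcal F_t]=\mathbb E[\langle e,\nabla f(y)\rangle\mid\mathcal F_t]. \tag{2}
$$
Apply (2) at time $t-1$ with $e=u_t$ and $f=D_t^3$, where $D_t=\langle u_t,\nabla V\rangle$. This gives $\mathbb ED_t^4\le9\,\mathbb ED_t^2$, so $(\mathbb ED_t^4)^{1/2}\le9$. By Minkowski's inequality,
$$
(\mathbb E\|\Pi\nabla V\|^4)^{1/2}\le9m. \tag{3}
$$

**Step 1: The score cannot be predicted.** We show that $N=\mathbb E[s(y)\mid\mathcal F]\in\mathbb R^n$ satisfies
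$$
\mathbb E\|N\|^2\le C\Delta. \tag{4}
$$
Under $\mathsf P$, each $Y_i$ has law $\nu_{a\rho}$. Hence $\ell_{a\rho}(w)=\mathbb E\,\ell_a(\rho w+\tau g)$ for $g\sim\mathcal N(0,1)$. Differentiating in $w$ yields
$$
\bar s_i:=\mathbb E[s(y_i)\mid Y]=s_{a\rho}(Y_i)/\rho .
$$
By Lemma 1, $|\bar s_i|\le Ca^q\rho^{q-1}(1+|Y_i|)^{q-1}$. Therefore $\mathbb E\|\bar s\|^2\le Cna^{2q}\rho^{2q-2}$.

To bound $N-\bar s$, define
$$
h_i(w)=e^{V_i(w)}\int_w^\infty(s-\bar s_i)e^{-V_i}=-e^{V_i(w)}\int_{-\infty}^w(s-\bar s_i)e^{-V_i}.
$$
This function solves the Stein equation $V_i'h_i-h_i'=s-\bar s_i$. Use the first formula when $V_i'(w)\ge0$ and the second otherwise. Since $V_i''\ge1/2$,
$$
|h_i(w)|\le\int_0^\infty|s(w\pm t)-\bar s_i|\,e^{-t^2/4}\,dt\le Ca^q(1+|w|+|Y_i|)^{q-1}.
$$
As $|V_i'(w)|\le C(1+|w|+|Y_i|)$, the Stein equation also gives $|h_i'(w)|\le Ca^q(1+|w|+|Y_i|)^q$.

Now apply (2) at time $m$ with $e=(I-\Pi)e_i$ and $f=h_i(y_i)$. Combined with the Stein equation, it gives
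$$
N_i-\bar s_i=\mathbb E\big[h_i(y_i)(\Pi\nabla V)_i-\Pi_{ii}\,h_i'(y_i)\;\big|\;\mathcal F\big].
$$
Let $M=1+\|y\|_\infty+\|Y\|_\infty$. The entries of $y$ and $Y$ are sub-Gaussian, so $\mathbb EM^{4q}\le C\log^{2q}n$. Also $\sum_i\Pi_{ii}^2\le m$. By Jensen's inequality, Cauchy–Schwarz and (3),
$$
\mathbb E\|N-\bar s\|^2\le Ca^{2q}\,\mathbb E\big[M^{2q}(\|\Pi\nabla V\|^2+m)\big]\le Ca^{2q}m\log^qn .
$$
This proves (4).

**Step 2: The measurements carry little information.** We use the Gaussian log-Sobolev inequality [10]: a law with density $F$ with respect to $\mathcal N(\mu,\tau^2)$ has Kullback–Leibler divergence from it at most $\frac{\tau^2}2\mathbb E_F[((\log F)')^2]$.

Applied to $Y$, it gives a divergence of at most $\frac12\rho^2\,\mathbb E\|\bar s\|^2$. Under $\mathsf Q$ and given $\mathcal F_{t-1}$, the variable $\xi_t$ is Gaussian with variance $\tau^2$ and independent of the component of $y$ orthogonal to $u_t$. Its likelihood ratio is proportional to $\mathbb E_{\mathsf Q}[\prod_i\ell_a(y_i)\mid\mathcal F_{t-1},\xi_t]$. The logarithmic derivative of this ratio in $\xi_t$ is
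$$
\mathbb E[\langle u_t,s(y)\rangle\mid\mathcal F_t]=\mathbb E[\langle u_t,N\rangle\mid\mathcal F_t].
$$
The chain rule, Jensen's inequality, orthonormality of the $u_t$, and (4) give
$$
\mathrm{KL}(\mathsf P|_{\mathcal F}\,\|\,\mathsf Q|_{\mathcal F})\le\tfrac12\mathbb E\|\bar s\|^2+\tfrac12\mathbb E\sum_t\langle u_t,N\rangle^2\le C\Delta .
$$
By Pinsker's inequality,
$$
\mathrm{TV}(\mathsf P|_{\mathcal F},\mathsf Q|_{\mathcal F})\le C\sqrt\Delta. \tag{5}
$$

**Step 3: The density of the remaining norm.** Let $x=(I-\Pi)y$, which lies in a space of dimension $n'=n-m\ge n/2$. Since $(I-\Pi)Y=0$, the law of $\|x\|^2$ under $\mathsf Q$ given $\mathcal F$ is $\tau^2\chi^2_{n'}$. Its density $\psi$ is log-concave and bounded by $C/\sqrt n$.

Under $\mathsf P$, the conditional density is $\psi_{\mathcal F}=F\psi$. Here $F(w)$ is proportional to the average of $\prod_i\ell_a(y_i)$ over the sphere $\|x\|^2=w$, with $\Pi y$ held fixed. We claim that
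$$
\mathbb E\sup_w|\psi_{\mathcal F}(w)-\psi(w)|\le C\sqrt{\Delta/n}. \tag{6}
$$
Let $\Psi$ be the distribution function of $\psi$. Since $\int F\psi=1$,
$$
F(w)-1=\int_0^wF'\,\Psi-\int_w^\infty F'\,(1-\Psi).
$$
By log-concavity, $\Psi/\psi$ is nondecreasing and $(1-\Psi)/\psi$ is nonincreasing. So $\psi(w)\Psi(w')\le\psi(w')$ for $w'<w$, and $\psi(w)(1-\Psi(w'))\le\psi(w')$ for $w'>w$. Moreover,
$$
(\log F)'(w)=\frac{\mathbb E[\langle s(y),x\rangle\mid\mathcal F,\ \|x\|^2=w]}{2w}.
$$
It follows that
$$
\sup_w|\psi_{\mathcal F}(w)-\psi(w)|\le\int|F'|\psi\le\mathbb E\Big[\frac{|\langle s(y),x\rangle|}{2\|x\|^2}\,\Big|\,\mathcal F\Big]. \tag{7}
$$

For the denominator, use $\mathrm{div}(x\|x\|^{-8})=(n'-8)\|x\|^{-8}$. Given $\mathcal F$, the density of $x$ is bounded and $n'>8$, so the following integrals are finite and there is no boundary term at zero. Integration by parts and Hölder's inequality give
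$$
(n'-8)\,\mathbb E[\|x\|^{-8}\mid\mathcal F]=\mathbb E\Big[\frac{\langle x,\nabla V\rangle}{\|x\|^{8}}\Bigm|\mathcal F\Big]\le\mathbb E[\|x\|^{-8}\mid\mathcal F]^{7/8}\,\mathbb E[\|\nabla V\|^8\mid\mathcal F]^{1/8}.
$$
Since $\mathbb E\|\nabla V\|^8\le Cn^4$, the variable $\|x\|^{-2}$ has $L^4$ norm at most $C/n$.

For the numerator, write
$$
\langle s(y),x\rangle=\langle s(y),y-\rho Y\rangle-\langle s(y),\Pi(y-\rho Y)\rangle .
$$
By Lemma 1, the first term is a sum of $n$ i.i.d. centered variables, and its $L^2$ norm is at most $Ca^q\sqrt n$. The $L^4$ norm of $\|s(y)\|$ obeys the same bound.

Next, $y-\rho Y=\tau^2(\nabla V+s(y))$, and $\Pi(y-\rho Y)$ is $\mathcal F$-measurable. Therefore
$$
\Pi(y-\rho Y)=\tau^2\big(\mathbb E[\Pi\nabla V\mid\mathcal F]+\Pi N\big).
$$
By (3) and (4), this vector has $L^2$ norm at most $C\sqrt m$. Hölder's inequality now bounds the expectation of (7) by $Ca^q\sqrt{m/n}$, which proves (6).

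**Step 4: Revealing the true norm.** The test chooses its measurements using the value of $\|y\|^2$, so we need an identity that holds for every $R$. For a Euclidean space $E$, let $\mu_R^E$ be the surface measure of the sphere $\|y\|^2=R$ divided by $2\sqrt R$, with $\mu^E_R=0$ for $R\le0$. Lebesgue measure on $E$ is $\int\mu_R^E\,dR$. For every $R$ and every unit vector $u\in E$,
$$
\int f\,d\mu_R^E=\int_{\mathbb R}\int f(\xi u+x)\,\mu_{R-\xi^2}^{E\cap u^\perp}(dx)\,d\xi .
$$
Condition on $Y$ and decompose the integral over $y$ into spheres. On the sphere of squared radius $R$, apply the last identity successively with the directions $u_1,\dots,u_m$ used by $\varphi_R$. This gives
$$
\begin{aligned}
\mathsf P(\mathrm{accept})&=\int_0^\infty\mathbb E_{\mathsf P}\big[\varphi_R\,\psi_{\mathcal F}(R-\|\Pi y\|^2)\big]\,dR,\\
\mathsf Q(\mathrm{accept})&=\int_0^\infty\mathbb E_{\mathsf Q}\big[\varphi_R\,\psi(R-\|\Pi y\|^2)\big]\,dR,
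\end{aligned}
$$
where $\mathcal F$ and $\Pi$ are those of $\varphi_R$.

The variable $\varphi_R\,\psi(R-\|\Pi y\|^2)$ is $\mathcal F$-measurable and bounded by $C/\sqrt n$. By (5) and (6), the two integrands therefore differ by at most $C\sqrt{\Delta/n}$ for every $R$. The range $|R-n|>L\sqrt n$ contributes at most the probability that $|\|y\|^2-n|>L\sqrt n$. By Chebyshev's inequality this is at most $C/L^2$ under either law. Hence
$$
|\mathsf P(\mathrm{accept})-\mathsf Q(\mathrm{accept})|\le C(L\sqrt\Delta+L^{-2}).
$$
Taking $L=\Delta^{-1/6}$ completes the proof. $\square$

## B Proof of Theorem 2

Write $\theta=\theta^*$, fix $J$ maximizing $|\theta_J|$, and put $\varepsilon=\delta/400$. The rows are sub-Gaussian, so $\|\widehat\Sigma-\Sigma\|\le C\sqrt{d/n}$ with probability at least $1-\delta/8$ [20, Remark 5.40]. We work on this event. Then $\|\widehat\Sigma\|\le4$ and $\max_i\|X_i\|\le2\sqrt n$.

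**Moments from gradients:** For a unit vector $v$, let $M_n(v)=\frac1n\sum_iX_i(X_i^\top v)^3$. Take $h=n^{-3}$. Since $|\tanh w-w+w^3/3|\le|w|^5$,
$$
\frac{G_n(hv)}h=\widehat\Sigma v+\mathcal O(n^{-3}),\qquad\frac{2G_n(hv)-G_n(2hv)}{2h^3}=M_n(v)+\mathcal O(n^{-3}).
$$
Two gradients thus give $\widehat\Sigma v$ and
$$
\Gamma_n(v)=\tfrac12\big(3(v^\top\widehat\Sigma v)\widehat\Sigma v-M_n(v)\big)
$$
up to $\mathcal O(n^{-3})$. We include these errors in the bounds below. A random sign has fourth cumulant $-2$, so the population version of $\Gamma_n(v)$ is $\langle\theta,v\rangle^3\theta$.

### B.1 It Suffices to Find a Dominant Coordinate

**Lemma 2.** *Let $r\ge C(d/n)^{1/4}$. Suppose we are given a nonempty set $\mathcal C\subset[d]$ and numbers $t_j\ge0$ with $|t_j^2-\theta_j^2|\le r^2$ for $j\in\mathcal C$. Suppose that $J\in\mathcal C$ whenever*
$$
|\theta_J|\ge\max\{3r,\sqrt\varepsilon\,\|\theta\|\}. \tag{8}
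$$
*Then $C\log d$ further gradients give $\widehat\theta$ with $\mathrm{dist}(\widehat\theta,\theta)\le Cr$, with probability at least $1-\delta/2$ over fresh randomness.*

*Proof.* For every unit vector $v$, the computed product $\widehat\Sigma v$ is within $r^2$ of $\Sigma v$. We try two estimates in turn.

*First estimate.* Let $j$ maximize $t_j$ over $\mathcal C$, and put $t=t_j$. If $t\ge2r$, set $\widehat\theta_j=t$ and $\widehat\theta_l=\widehat\Sigma_{lj}/t$ for $l\ne j$. Return this vector if also $\|\widehat\theta\|\le4t/\sqrt\varepsilon$.

Suppose that $t\ge2r$. Choose the sign of $\theta$ so that $\omega=\theta_j/t\ge0$. Then
$$
|\omega^2-1|\le r^2/t^2\le1/4,\qquad\|\widehat\theta-\omega\theta\|\le2r^2/t\le r.
$$
If the vector is returned, these bounds give $\|\theta\|\le Ct$. Hence $\|\widehat\theta-\theta\|\le r+(r/t)^2\|\theta\|\le Cr$. If (8) holds, then $t^2\ge\frac89\theta_J^2\ge4r^2$ and $\|\widehat\theta\|\le2\|\theta\|\le4t/\sqrt\varepsilon$, so the vector is returned.

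*Second estimate.* If nothing was returned, assign the coordinates independently and uniformly to three groups $B_1,B_2,B_3$, indexed modulo 3. For each $l$, run $C\log d$ steps of power iteration from a random start on the block $\widehat\Sigma_{B_l,B_{l+1}}$. This gives an approximate top left singular vector $w_l$, a unit vector supported on $B_l$. Put
$$
c_{ll'}=w_l^\top\widehat\Sigma w_{l'},\qquad\widehat\beta_1=\sqrt{c_{12}c_{13}/c_{23}},\qquad\widehat\beta_2=c_{12}/\widehat\beta_1 .
$$
Let $\widehat\theta$ equal $\widehat\Sigma w_1/\widehat\beta_1$ outside $B_1$ and $\widehat\Sigma w_2/\widehat\beta_2$ on $B_1$. Return it if it is well defined and $\|\widehat\theta\|^2\le100|c_{12}|$. Otherwise return zero.

Let $\beta_l=\langle w_l,\theta\rangle$. The groups are disjoint and $D^*$ is diagonal, so $|c_{ll'}-\beta_l\beta_{l'}|\le r^2$ for $l\ne l'$. Let $C_1\ge3/\sqrt\varepsilon$ be a large constant. If $\|\theta\|\le C_1r$, then $|c_{12}|\le Cr^2$, and either output has error at most $Cr$.

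Now suppose that $\|\theta\|>C_1r$. Since (8) fails, $\theta_J^2<\varepsilon\|\theta\|^2$. Each $\|\theta_{B_l}\|^2$ then has mean $\|\theta\|^2/3$ and variance at most $\frac29\varepsilon\|\theta\|^4$. By Chebyshev's inequality, all three are at least $\|\theta\|^2/4$ with probability at least $1-96\varepsilon$.

In that case each block is within $r^2$ of the rank-one matrix $\theta_{B_l}\theta_{B_{l+1}}^\top$, whose norm is at least $C_1^2r^2/4$. Its top singular value is therefore at least ten times the second. By Wedin's theorem, its top left singular vector is within angle $1/10$ of $\pm\theta_{B_l}$.

With probability at least $1-\delta/4$, all three random starts have correlation at least $c/\sqrt d$ with the top singular vectors. Each multiplication then halves the tangent of the angle until it is below $1/10$, where it stays. The errors $\mathcal O(n^{-3})$ do not affect this, because the top singular value times the correlation is at least $c/n$.

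Thus $|\beta_l|\ge\|\theta\|/4$ for all $l$. Choose the sign of $\theta$ so that $\beta_1>0$. Then $\widehat\beta_l=\beta_l(1+\mathcal O(r^2/\|\theta\|^2))$ for $l=1,2$. Since $\Sigma w_l=\beta_l\theta$ outside $B_l$, we get $\|\widehat\theta-\theta\|\le Cr^2/\|\theta\|\le r$ for large $C_1$. Finally, $\|\widehat\theta\|^2\le4\|\theta\|^2\le100|c_{12}|$, so this vector is returned. $\square$

### B.2 Proof of Part (a)

Let $k'=\min\{d,C_2k\}$ for a large integer constant $C_2$, and put
$$
r=C\big(r_n+(k'^3\log(2k')/n)^{1/8}\big).
$$
The method proceeds as follows.

1. Split $[d]$ into $\lceil d/k'\rceil$ blocks of size at most $k'$.
2. For each block $B$, draw $\lceil\log_2(8/\delta)\rceil$ vectors $v$ supported on $B$, with independent uniform entries $\pm|B|^{-1/2}$. For each $v$, add to $\mathcal C$ the $\lceil9/\varepsilon\rceil$ indices $j\in B$ with the largest $|\Gamma_n(v)_j|$, or all of $B$ if it is smaller.
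3. For $j\in\mathcal C$, set $t_j=\max\{\Gamma_n(e_j)_j,0\}^{1/4}$. Then apply Lemma 2.

This uses at most $C(d/k'+\log d)$ gradients, with $C$ independent of $C_2$. The count is at most $T$ if $C_2$ and the constant in the theorem are large.

We use the following consequence of [13, Theorem 3.1]. If $Z_1,\dots,Z_n$ are i.i.d. and $\mathbb E\exp(\sqrt{|Z_1|/C})\le2$, then with probability at least $1-2e^{-t}$ their average is within $C'(\sqrt{t/n}+t^2/n)$ of its mean. This applies to products of at most four sub-Gaussian variables. For $t\le C\log d$, the second term is at most a constant times the first.

A union bound shows that, with probability at least $1-\delta/4$,
$$
\max_{j\le d}|\Gamma_n(e_j)_j-\theta_j^4|\le r^4,\qquad\max_{j\in B}|\Gamma_n(v)_j-\langle\theta,v\rangle^3\theta_j|\le r^4k'^{-3/2},
$$
where $B$ is the block containing $J$ and $v$ ranges over its vectors. The first inequality implies $|t_j^2-\theta_j^2|\le r^2$.

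Condition on all signs of $v$ except the $J$th. At least one value of that sign gives $|\langle\theta,v\rangle|\ge|\theta_J|/\sqrt{k'}$. So with probability at least $1-\delta/8$, some vector of the block has this property.

If (8) holds, the error in $\Gamma_n(v)_j$ for that vector is at most $|\langle\theta,v\rangle^3\theta_J|/3$. Every index $j\in B$ ranked at least as high as $J$ then has $|\theta_j|\ge|\theta_J|/3$. There are at most $9\|\theta\|^2/\theta_J^2\le9/\varepsilon$ such indices, so $J\in\mathcal C$. Lemma 2 now gives the claim. $\square$

### B.3 Proof of Part (b) and Two Variants

Read $n_0=\min\{n,\lfloor T/2\rfloor\}$ rows through the products $X^\top e_i$. For each coordinate, estimate the second and fourth moments by the median of $\mathcal O(\log d)$ group averages. By Chebyshev's and Hoeffding's inequalities, all these estimates have error at most $C\sqrt{\log d/n_0}$, with probability at least $1-\delta/4$. Since
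$$
\theta_j^4=\tfrac12\big(3(\mathbb EX_{1j}^2)^2-\mathbb EX_{1j}^4\big),
$$
Lemma 2 applies with $\mathcal C=[d]$ and $r=C(r_n+(\log d/T)^{1/8})$. $\square$

The two comparisons in Section 2.2 follow in the same way.

- With direct access to the data, all the numbers $\Gamma_n(e_j)_j$ can be computed in time $\mathcal O(nd)$. Lemma 2 then gives error $Cr_n$ in time $\mathcal O(nd\log d)$.
- In the isotropic model, let $\widehat\sigma^2$ be the smaller eigenvalue of a $2\times2$ principal block of $\widehat\Sigma$. By Weyl's inequality, $\widehat\Sigma_{jj}-\widehat\sigma^2$ is within $C\sqrt{d/n}$ of $\theta_j^2$ for every $j$. Lemma 2 then gives error $C(d/n)^{1/4}$ with $\mathcal O(\log d)$ gradients. This is a version of the usual spectral estimator [22].

## C Discussion: Beyond Two Components

Consider mixtures of $K\ge2$ Gaussians with a common unknown diagonal covariance. Let $\zeta$ follow the $K$-point Gauss–Hermite quadrature rule. It matches $2K-1$ Gaussian moments, so Theorem 3 applies with $q=2K$.

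Under $\mathbb P_J$, the mixing measure is the law of $a\zeta e_J$. Testing against the Lipschitz function $x\mapsto|x_J|$ shows that these measures are at Wasserstein distance $W_1\ge a\,\mathbb E|\zeta|$ from each other. The argument that gave Theorem 1 therefore applies. If $d\log n\le cn$ and $T\le cd$, then for every matrix-vector method there is an instance on which, with probability at least $1-\delta$, all $T$ reported mixing measures have $W_1$ error at least
$$
c\min\Big\{n^{-\frac1{4K}}\,(d/T)^{\frac{2K-1}{4K}},\ \ T^{-\frac1{4K}}(\log n)^{-1/2}\Big\}.
$$
We do not claim a matching upper bound for $K\ge3$.
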